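\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Up}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\GS}{GS}

\begin{document}

\title{Auxiliary Spline Space Preconditioning with Point Smoothers on the Square and Cube: Exponential Lower Bounds in the Degree and a Degree-Robust Variant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
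We study how the spline degree affects the auxiliary space preconditioners of El Akri, Jbilou and Ratnani for the $\bm{curl}$--$\bm{curl}$ and $\bm{grad}$--$div$ problems on $(0,1)^d$, $d=2,3$. The splines are maximally smooth of degree $p\ge3$, the mesh is uniform with $n$ cells per direction, and the auxiliary problems are solved exactly. For Jacobi and symmetric Gauss--Seidel smoothing we prove two lower bounds. If the projector is centered, as the usual ones are, the condition number is at least $c\,p^{-1-d/2}(\pi/2)^{2dp}$ on all sufficiently fine meshes. For $d=3$, essential boundary conditions and the original auxiliary space, it is at least $c\,p^{-10}(\pi/2)^{2p}$ for every tensor-product projector and every $n\ge p$. We then remove both obstructions without strengthening the smoother. We construct an upwind projector, which is not local but is computed from a banded system, and we impose on the auxiliary fields only the boundary condition of the problem itself. The condition number is then bounded by an absolute constant, with symmetric Gauss--Seidel smoothing or with no smoother at all.
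\end{abstract}

\section{Introduction}

{\em Isogeometric Analysis} (IgA) \cite{HCB} discretizes partial differential equations with the splines of geometric design. One of its attractions is that degree and smoothness can be raised together, and spline de Rham complexes \cite{BRSV} make this possible in electromagnetism and incompressible flow. The cost falls on the linear solver, since the $B$-spline basis becomes exponentially ill-conditioned as the degree $p$ grows.

The difficulty has been traced to the exponentially small values of the matrix symbols at the frequency $\pi$ \cite{DGMSS,MMRSS}. The established remedy is a stronger smoother, typically one that involves the inverse of a mass matrix \cite{DGMSS,HT,MMRSS}. For high-order edge and face finite elements, one can instead pass to a spectrally equivalent low-order problem \cite{PKD}.

We are concerned with the two problems
\[
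\bm{curl}\,\bm{curl}\,\bm u+\tau\bm u=\bm f,\qquad -\bm{grad}\,div\,\bm u+\tau\bm u=\bm f\qquad\text{in }\Omega=(0,1)^d,
\]
where $\tau>0$, $d\in\{2,3\}$, and the boundary conditions are natural or essential on all of $\partial\Omega$. The {\em Auxiliary Space Preconditioning} (ASP) method of Hiptmair and Xu \cite{HX} splits a discrete field into the projection of an $H^1$-conforming field, the derivative of a potential, and a remainder that is left to a smoother. Hiptmair and Pechstein \cite{HP} proved such splittings for tetrahedral edge elements, with a remainder and with bounds that depend mildly on $p$.

El Akri, Jbilou and Ratnani \cite{EJR} carried the method over to splines and obtained bounds independent of the mesh size and of $\tau$. They leave the dependence on $p$ open. Their computed condition numbers for $p=3,4,5,6$ are $19.6$, $48.3$, $186$, $589$ with Jacobi smoothing and $9.75$, $10.5$, $38.2$, $206$ with Gauss--Seidel smoothing ($\bm{curl}$ problem, $64\times64$ cells, $\tau=10^{-4}$). To counter this growth they add a second smoother, consisting of $p^2$ or $p^3$ inner Krylov steps.

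This paper determines when their preconditioner must deteriorate, and shows that the deterioration can be avoided without a stronger smoother. Let $\kappa$ denote the preconditioned condition number and $n$ the number of cells per direction.
\begin{enumerate}
\item With Jacobi or symmetric Gauss--Seidel smoothing, any {\em centered} projector gives $\kappa\ge c\,p^{-1-d/2}(\pi/2)^{2dp}$ for large $n$ (Theorem \ref{th:centered}). The class includes Greville interpolation, the $L^2$ and Ritz projectors, and symmetric quasi-interpolants.
\item With the same smoothers, $d=3$, essential boundary conditions and the auxiliary space of \cite{EJR}, {\em every} tensor-product projector gives $\kappa\ge c\,p^{-10}(\pi/2)^{2p}$ for $n\ge p$ (Theorem \ref{th:essential}).
\item There is an {\em upwind} projector for which $\kappa\le C$ for all $p\ge3$, $n$ and $\tau$, with symmetric Gauss--Seidel smoothing or without any smoother (Theorem \ref{th:robust}). For natural boundary conditions only the projector is changed. For essential ones, the auxiliary fields are also freed from the boundary conditions that the problem itself does not impose.
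\end{enumerate}
The third result rests on a Hiptmair--Xu decomposition that has no remainder and has absolute constants. We know of no earlier decomposition of this kind for smooth splines, and of no earlier lower bound in $p$ for these preconditioners. The main new tool is an inverse inequality that holds modulo the spline space, uniformly in the degree (Lemma \ref{lem:key}).

Several ideas are borrowed. The mode behind the first bound is a high-degree relative of the checkerboard pressure of the $Q_1$--$P_0$ element \cite{JP}, and the parity effect that causes it is noted for periodic splines in \cite[Section 4.2]{SMS}. The second bound starts from a dimension count like the one that produces spurious pressures in spectral methods \cite{BM}. The upwind test functions are those of Brooks and Hughes \cite{BH}. Proposition \ref{prop:interp} is a spline analogue of the interpolation theorems for polynomial spaces in \cite{BDM}, and its proof is inspired by the smoothing through dilations in \cite{CM}.

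Section \ref{sec:prelim} fixes the notation and recalls the preconditioners. Section \ref{sec:lower} proves the lower bounds, Section \ref{sec:robust} constructs the robust variant, and Section \ref{sec:concl} lists what remains open.

\begin{remark}
All results are for uniform meshes, maximal smoothness, $p\ge3$ and exact auxiliary solves. The lower bounds do not cover block smoothers or the algorithm with inner Krylov steps in \cite{EJR}.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product on $(0,1)$ or $\Omega$, and $\|\cdot\|_1$ for the $H^1$ norm. Distances between functions are taken in $L^2$. The symbols $\lesssim$, $\gtrsim$ and $\approx$ hide {\em absolute} constants, independent in particular of $p$, $n$ and $\tau$.

\subsection{Isogeometric Spaces: Notation and Results}

Let $S_q$ be the space of $C^{q-1}$ splines of degree $q$ on the uniform partition of $(0,1)$ into $n$ cells. It has dimension $n+q$, and $\Pi_q$ denotes the $L^2$ projection onto it. We set
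\[
U=S_p,\qquad U_0=U\cap H^1_0,\qquad W=S_{p-1},\qquad h=\frac1n,\qquad \eta=\frac1{n+p}.
\]
All matrices refer to $B$-spline bases on open knot vectors. We use the Markov inequality $\|s'\|\lesssim q^2n\|s\|$ on $S_q$ and the following facts from \cite[Chapters 4 and 5]{Sch}, which hold on any open knot vector. Let $s=\sum c_iB_i$ have degree $q\ge1$. Then, with an absolute constant $C$,
\begin{equation}\label{eq:bspline}
\int B_i=\frac{|\supp B_i|}{q+1},\qquad |c_i|\le C^q\,|\supp B_i|^{-1/2}\|s\|_{L^2(\supp B_i)},\qquad s'=\sum_i\frac{q\,(c_i-c_{i-1})}{|\supp \widetilde B_i|}\widetilde B_i,
\end{equation}
where the $\widetilde B_i$ are the $B$-splines of degree $q-1$.

Let $N_q$ be the cardinal $B$-spline with support $[0,q+1]$, and let $E_q=\sum_j(-1)^jN_q(\cdot-j)$. Then $E_q'=2E_{q-1}$. The Fourier coefficient of $E_q$ at the frequency $(2l+1)\pi$ has modulus $(2/(|2l+1|\pi))^{q+1}$, and there are no other frequencies. Hence
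\begin{equation}\label{eq:euler}
\|E_q\|_{L^\infty}\lesssim(2/\pi)^q\qquad(q\ge1).
\end{equation}

\begin{lemma}\label{lem:jackson}
Write $\mathcal Ir(x)=\int_0^xr$, and let $p-3\le q\le p-1$.
\begin{itemize}
\item[(i)] $\|f-\Pi_qf\|\lesssim\eta\|f'\|$ for $f\in H^1$. If $r\perp S_q$, then $\mathcal Ir\in H^1_0$ and $\|\mathcal Ir\|\lesssim\eta\|r\|$.
\item[(ii)] For $f\in H^2$ there is $Jf\in U$ with $f-Jf\in H^1_0$ and
\[
\|f-Jf\|+\eta\|(f-Jf)'\|+\eta^2\|(Jf)''\|\lesssim\eta^2\|f''\|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
By \cite[Theorem 1]{SMS}, $\|f-\Pi_qf\|\le(h/\pi)\|f'\|$ for every $q\ge0$. Polynomial approximation alone gives the bound $C\|f'\|/(q+1)$. Together they give the first estimate. If $r\perp S_q$, then $r$ has mean zero and $\|\mathcal Ir\|^2=-(r,\mathcal I^2r-\Pi_q\mathcal I^2r)\lesssim\eta\|r\|\|\mathcal Ir\|$.

For (ii), take $r=f''-\Pi_{p-2}f''$ and $Jf=f-\mathcal I^2r$. Integration by parts shows that $\mathcal Ir\perp S_{p-3}$, so (i) applies twice.
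\end{proof}

For $s\in H^1$ let $s_t$ be its cosine series, truncated to the frequencies $\pi j\le1/t$. Parseval's identity gives $\|s_t'\|\le\min(\|s'\|,\|s_t''\|)$ and
\begin{equation}\label{eq:trunc}
\|s-s_t\|+t^2\|s_t''\|\lesssim t\|s'\|,\qquad \int_0^\infty\big(\|s-s_t\|+t^2\|s_t''\|\big)^2\frac{dt}{t^3}\lesssim\|s'\|^2.
\end{equation}
For $s\in H^1_0$ the same holds with the sine series.

We treat both problems at once with differential forms. Let $\U=U$ for natural and $\U=U_0$ for essential boundary conditions. The space $V^k$ consists of the forms $\sum_{|I|=k}u_I\,dx_I$ such that $u_I$ lies in the tensor product with factor $W$ in the directions $i\in I$ and factor $\U$ in the others. The exterior derivative $\D$ maps $V^k$ to $V^{k+1}$. For $1\le k\le d-1$, let $\bm A$ be the matrix of
\[
a(u,v)=(\D u,\D v)+\tau(u,v),\qquad u,v\in V^k.
\]
The case $k=1$ is the $\bm{curl}$ problem and, after a rotation of the components, the planar $div$ problem. The case $k=2$, $d=3$ is the $div$ problem.

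\subsection{The Auxiliary Space Preconditioners}

Let $X^k$ be defined like $V^k$, with $U$ in place of $W$. For natural boundary conditions, $X^k=(U^{\otimes d})^d$ is the auxiliary space of \cite{EJR}. For essential conditions, $X^k$ consists of the fields in $(U^{\otimes d})^d$ with zero tangential ($k=1$) or normal ($k=2$) trace. In that case \cite{EJR} uses the smaller space $X_0=(U_0^{\otimes d})^d$.

The commuting projectors of \cite{EJR} are tensor products of a projector $\mathcal P$ onto $U$ and of the projector $\mathcal Qf=(\mathcal P\mathcal If)'$ onto $W$. Since $\mathcal P$ is the identity on $U$, only $T=\mathcal Q|_U$ enters the preconditioner. The transfer $T_k$ from the auxiliary space to $V^k$ applies $T$ to the component $I$ in each direction $i\in I$. This definition makes sense for any linear map $T$ into $W$. If $\bm P_k$ is the matrix of $T_k$, the preconditioners are
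\begin{align}
\bm B&=\bm R+\bm P_1(\bm H+\tau\bm M)^{-1}\bm P_1^T+\tau^{-1}\bm G\bm L^{-1}\bm G^T&&(k=1),\label{eq:B1}\\
\bm B&=\bm R+\bm P_2(\bm H+\tau\bm M)^{-1}\bm P_2^T+\tau^{-1}\bm C\big(\bm R'+\bm P_1\bm H^{-1}\bm P_1^T\big)\bm C^T&&(k=2).\label{eq:B2}
\end{align}
Here $\bm H$ and $\bm M$ are the $H^1$ and $L^2$ Gram matrices of the relevant auxiliary space. The matrices $\bm G$ and $\bm C$ represent the gradient and the curl. The matrix $\bm L$ is the Laplacian on $V^0$, inverted modulo constants in the natural case. Finally, $\bm R\ge0$ and $\bm R'\ge0$ are smoothers for $\bm A$ and for the matrix $\bm A'$ of $(\D\cdot,\D\cdot)$ on $V^1$. We write $\kappa(\bm B\bm A)=\lambda_{\max}(\bm B\bm A)/\lambda_{\min}(\bm B\bm A)$.

We use the abstract theory in the following form \cite[Section 2]{HX}.

\begin{theorem}\label{th:asp}
Let $\bm B=\sum_i\pi_i\bm A_i^{-1}\pi_i^T$, where $\bm A_i$ represents an inner product $a_i$. Suppose that $a(\pi_iw,\pi_iw)\le\beta_ia_i(w,w)$ for all $w$, and that every $u$ can be written as $\sum_i\pi_iw_i$ with $\sum_ia_i(w_i,w_i)\le\gamma\,a(u,u)$. Then the spectrum of $\bm B\bm A$ lies in $[\gamma^{-1},\sum_i\beta_i]$.
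\end{theorem}

Let $\bm K\ge0$ be symmetric, with positive diagonal $\bm D$ and strictly lower part $\bm E$ in some ordering. Its symmetric Gauss--Seidel smoother is $\GS(\bm K)=(\bm D+\bm E)^{-1}\bm D(\bm D+\bm E)^{-T}$. It satisfies
\begin{equation}\label{eq:gs}
\GS(\bm K)^{-1}=\bm K+\bm E^T\bm D^{-1}\bm E,\qquad \GS(\bm K)\le4\bm D^{-1}.
\end{equation}
The inequality follows from $x^T(\bm D+\bm E)x\ge\frac12x^T\bm Dx$ and Cauchy--Schwarz. From now on $\bm D$ is the diagonal of $\bm A$. A {\em point smoother} with damping $\omega>0$ is $\bm R=\omega\bm D^{-1}$ or $\bm R=\omega\GS(\bm A)$.

\section{Lower Bounds}\label{sec:lower}

Both bounds come from residuals that the auxiliary spaces hardly see. We identify a functional with the vector of its values on the basis. Its dual $L^2$ norm $\|\cdot\|_*$ is multiplicative under tensor products.

\begin{lemma}\label{lem:test}
Let $\bm R$ be a point smoother with damping $\omega$. Let $g$ be a functional on $V^{k+1}$ with $\ell=g\circ\D\ne0$. Then, with $\varphi$ ranging over the auxiliary space,
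\[
\frac{\ell^T\bm A^{-1}\ell}{\kappa(\bm B\bm A)}\le4\,\ell^T\bm D^{-1}\ell+\frac1\omega\sup_{\varphi}\frac{\ell(T_k\varphi)^2}{\|\varphi\|_1^2}.
\]
\end{lemma}

\begin{proof}
Since $\D\D=0$, the last term of \eqref{eq:B1} or \eqref{eq:B2} annihilates $\ell$. By \eqref{eq:gs}, $\ell^T\bm B\ell$ is therefore at most $\omega$ times the right-hand side. Also $\lambda_{\min}(\bm B\bm A)\,\ell^T\bm A^{-1}\ell\le\ell^T\bm B\ell$. It remains to note that $\lambda_{\max}(\bm B\bm A)\ge\lambda_{\max}(\bm R\bm A)\ge\omega$. For Jacobi, test with a coordinate vector. For Gauss--Seidel, test \eqref{eq:gs} with a null vector of $\bm E$.
\end{proof}

\subsection{Centered Projectors}

\begin{definition}\label{def:centered}
For fixed $p$, a family of maps $T$ indexed by $n$ is {\em centered} if there is a compactly supported $\psi\in L^2(\R)$, independent of $n$, such that $\psi(p-x)=\psi(x)$, $\int\psi E_{p-1}\ne0$, and
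\[
\big(Ts-s,\psi(n\,\cdot-j)\big)=0
\]
for all $s$ and all integers $j$ with $\supp\psi(n\,\cdot-j)\subset[\frac14,\frac34]$.
\end{definition}

Nothing is required near the boundary. If $\mathcal P$ interpolates at the Greville points, $\psi$ is the indicator function of $[\frac{p-1}2,\frac{p+1}2]$. If $\mathcal P$ is the Ritz projector for $-\partial^2$, then $\psi=N_{p-1}$. If it is the $L^2$ projector, then $\psi=N_{p+1}(\cdot+1)$. In these cases $\int\psi E_{p-1}$ equals $E_p(\frac{p+1}2)$, $\int_0^1E_{p-1}^2$ and $\int_0^1E_p^2$, respectively, so it is positive. Finally, let $\mathcal P$ be a quasi-interpolation projector whose interior coefficient functionals $\lambda_j$ are translates of one local functional, symmetric about the center of its $B$-spline. Then $\psi$ represents $f\mapsto(\lambda_0-\lambda_{-1})(\mathcal If)$, and $\int\psi E_{p-1}=1$.

\begin{theorem}\label{th:centered}
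Fix $p\ge3$, $\tau>0$ and $\omega>0$. Let $T$ be centered and let $\bm R$ be a point smoother with damping $\omega$. For both problems, both boundary conditions and either choice of auxiliary space,
\[
\liminf_{n\to\infty}\kappa(\bm B\bm A)\gtrsim p^{-1-d/2}\Big(\frac\pi2\Big)^{2dp}.
\]
\end{theorem}

\begin{proof}
In this proof $n$ is large, and the constants in $O(\cdot)$ may depend on everything except $n$. Normalize $\int\psi E_{p-1}=1$. Choose $\chi\in C_c^\infty(\frac13,\frac23)$ with $\|\chi\|=1$, and put $z_j=(-1)^j\chi(j/n)$. Then $\sum z_j^2=n+O(1)$. Define
\[
\rho(f)=n\sum_jz_j\big(f,\psi(n\,\cdot-j)\big).
\]
This functional vanishes on the $B$-splines near the boundary, and $\rho(Ts)=\rho(s)$. The smoothness of $\chi$ gives
\begin{equation}\label{eq:rho}
\rho\big(N_{p-1}(n\,\cdot-i)\big)=z_i+O(n^{-1}),\qquad \rho\big(\partial[N_p(n\,\cdot-i)]\big)=2nz_i+O(1).
\end{equation}
On the other hand, $\rho(N_p(n\,\cdot-i))=\sum_mz_{i+m}\alpha_m$ with $\alpha_m=\int N_p\,\psi(\cdot-m)$. The substitution $x\mapsto p+1-x$ shows that $\alpha_m=\alpha_{1-m}$. Thus $\sum(-1)^m\alpha_m=0$, and these values are $O(n^{-1})$. By \eqref{eq:bspline},
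\[
\|\rho|_W\|_*=O(n),\qquad\|\rho\circ T\|_*=O(1).
\]

Let $\mu$ be the functional on $\U$ with $\mu(N_p(n\,\cdot-i))=z_i$ that vanishes on the boundary $B$-splines. Then $\|\mu\|_*=O(n)$. Let $g$ act as $\rho^{\otimes(k+1)}\otimes\mu^{\otimes(d-k-1)}$ on the component $\{1,\dots,k+1\}$, and put $\ell=g\circ\D$. We estimate the three quantities in Lemma \ref{lem:test}.

Each term of $\ell(T_k\varphi)$ is a tensor product of $d$ functionals applied to a first derivative of a component of $\varphi$. Since $k\ge1$, at least one factor is $\rho\circ T$. Hence $|\ell(T_k\varphi)|=O(n^{d-1})\|\varphi\|_1$.

By \eqref{eq:rho}, the vector $\ell$ has $O(n^d)$ nonzero entries, all interior. On each of $k+1$ components they equal $\pm2n\,z^{\otimes d}+O(1)$. We have $|\widehat N_q(\theta)|\ge\frac12$ for $|\theta|\le(q+1)^{-1/2}$, so $\int N_q^2\gtrsim q^{-1/2}$ and $\int (N_q')^2\gtrsim q^{-3/2}$. The interior entries of $\bm D$ are therefore $\gtrsim n^{2-d}p^{-1-d/2}$, and
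\[
\ell^T\bm D^{-1}\ell\lesssim p^{1+d/2}n^{2d}.
\]

Finally, let $u\in V^k$ have the single component $\{1,\dots,k\}$, with coefficients $z^{\otimes d}$. Then $|\ell(u)|\gtrsim n^{d+1}$. Each factor of $u$ equals $\chi(x)E_q(nx)+O(n^{-1})$ with $q\in\{p-1,p\}$. The factors of degree $p$ have derivative $2n\chi(x)E_{p-1}(nx)+O(1)$. By \eqref{eq:euler}, $a(u,u)\lesssim n^2(2/\pi)^{2dp}$ for large $n$. Hence
\[
\ell^T\bm A^{-1}\ell\ge\frac{\ell(u)^2}{a(u,u)}\gtrsim n^{2d}(\pi/2)^{2dp}.
\]
Lemma \ref{lem:test} now gives $\kappa(\bm B\bm A)^{-1}\lesssim p^{1+d/2}(2/\pi)^{2dp}+O(n^{-2})$.
\end{proof}

\subsection{Essential Boundary Conditions}

\begin{theorem}\label{th:essential}
Consider essential boundary conditions with the auxiliary space $X_0$. Let $n\ge p\ge3$ and $\tau>0$, and let $T:U_0\to W$ be any linear map.
\begin{itemize}
\item[(i)] If $\bm R=0$, then $\bm B$ is singular.
\item[(ii)] If $d=3$ and $\bm R$ is a point smoother with any damping, then $\kappa(\bm B\bm A)\gtrsim p^{-10}(\pi/2)^{2p}$ for both problems.
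\end{itemize}
\end{theorem}

\begin{proof}
For a functional $f$ put $|f|^2=\sum_Bf(B)^2/\|B\|^2$, where $B$ runs over the basis. This norm is also multiplicative under tensor products. In one variable at most $p+1$ supports overlap, so $|f|^2\le(p+1)\|f\|_*^2$.

{\em Step 1: two functionals for which $|\cdot|$ is exponentially smaller than $\|\cdot\|_*$.} The basis of $W$ contains the $m=n-p+1\ge n/p$ functions $N_{p-1}(n\,\cdot-j)$, $0\le j\le n-p$. Let $c_j(w)$ be the corresponding coefficients of $w$. Define $\mu(w)=\sum_j(-1)^jc_j(w)$ on $W$ and $\mu'(s)=\mu(s')$ on $U_0$.

By \eqref{eq:bspline}, $\mu'$ is nonzero on at most $m+1$ basis functions, and its values have modulus at most $2n$. Every basis function on which $\mu$ or $\mu'$ is nonzero has support of length at least $ph$. Its squared norm is then $\gtrsim h/p$, by \eqref{eq:bspline} and Cauchy--Schwarz. Thus $|\mu|^2\lesssim mnp$ and $|\mu'|^2\lesssim mn^3p$.

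We have $\mu(E_{p-1}(n\,\cdot))=m$. The function
\[
s(x)=E_p(nx)-E_p(0)(1-nx)_+^p-E_p(n)(nx-n+1)_+^p
\]
lies in $U_0$ and satisfies $\mu'(s)=2nm$. Using \eqref{eq:euler}, we obtain
\begin{equation}\label{eq:small}
|f|^2\lesssim p^2(2/\pi)^{2p}\|f\|_*^2\qquad\text{for }f\in\{\mu,\mu'\}.
\end{equation}

{\em Step 2: a residual that annihilates the auxiliary space.} Since $\dim U_0<\dim W$, there is a functional $\rho\ne0$ on $W$ with $\rho\circ T=0$. Put $\rho'(s)=\rho(s')$ on $U_0$. For $d=3$, let $g$ act on the component $\{1,\dots,k+1\}$ as in the following table. The last column lists the components of $\ell=g\circ\D$, up to sign and order.
\[
\begin{array}{l|l|l}
\text{case}&g&\ell\\\hline
k=2&\rho\otimes\rho\otimes\mu&\rho'\otimes\rho\otimes\mu,\quad\rho\otimes\rho'\otimes\mu,\quad\rho\otimes\rho\otimes\mu'\\
k=1,\ \rho'\ne0&\rho\otimes\rho\otimes\mu'&\rho\otimes\rho'\otimes\mu',\quad\rho'\otimes\rho\otimes\mu',\quad0\\
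k=1,\ \rho'=0&\rho\otimes\mu\otimes\mu'&\rho\otimes\mu'\otimes\mu',\quad0,\quad0
\end{array}
\]
For $d=2$, delete the third factor in the last two rows. In every case $\ell\ne0$, and each nonzero component has a factor $\rho$ in a direction in which $T$ acts. Hence $\ell\circ T_k=0$. If $\bm R=0$, then $\bm B\ell=0$, which proves (i).

{\em Step 3: the estimate.} For $d=3$ each nonzero component of $\ell$ ends with $\mu$ or $\mu'$. By \eqref{eq:small}, $|\ell|^2\lesssim p^4(2/\pi)^{2p}\|\ell\|_*^2$. A basis function $v$ of $V^k$ has a factor in $U_0$ with support of length at most $(p+1)h$. Friedrichs' inequality gives $a(v,v)\gtrsim(n^2p^{-2}+\tau)\|v\|^2$. Markov's inequality gives $a(u,u)\lesssim(n^2p^4+\tau)\|u\|^2$ on $V^k$. Therefore
\[
\frac{\ell^T\bm D^{-1}\ell}{\ell^T\bm A^{-1}\ell}\lesssim\frac{n^2p^4+\tau}{n^2p^{-2}+\tau}\,\frac{|\ell|^2}{\|\ell\|_*^2}\lesssim p^{10}(2/\pi)^{2p},
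\]
and Lemma \ref{lem:test} proves (ii).
\end{proof}

\section{A Degree-Robust Auxiliary Space Preconditioner}\label{sec:robust}

We now look for a transfer $T$ that maps $U$ {\em onto} $W$ and has a right inverse bounded in both $L^2$ and $H^1$. Subsection \ref{sub:inverse} proves the inequalities that are needed, and Subsection \ref{sub:upwind} constructs $T$. The last two subsections give the decomposition and the condition number bound. Throughout, $n\ge1$ and $p\ge3$ are arbitrary.

\subsection{Inverse Inequalities}\label{sub:inverse}

The inequality $\|s'\|\lesssim n\|s\|$ does not hold on $S_q$ uniformly in $q$, because of boundary layers \cite{TT}. We prove two substitutes.

\begin{lemma}\label{lem:bernstein}
Let $q\ge1$ and $\delta(x)=\min\{h,\,x/q,\,(1-x)/q\}$. Then $\|\delta s'\|\lesssim\|s\|$ for all $s\in S_q$.
\end{lemma}

\begin{proof}
Let $I$ be an interval of length $l$ whose concentric triple $3I$ lies in $(0,1)$, and put $\Lambda=n+q/l$. Expand $s|_{3I}=\sum c_iB_i$ on the open knot vector of $3I$. A $B$-spline of degree $r-1$ that is active on $I$ either has consecutive simple knots or reaches an endpoint of $3I$. Its support thus has length at least $\min(rh,l)$. Applying the derivative formula in \eqref{eq:bspline} $q$ times gives
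\[
|s^{(q)}(x)|\le(2\Lambda)^q\max\{|c_i|:x\in\supp B_i\}\qquad\text{for a.e. }x\in I.
\]
We square, replace the maximum by a sum, integrate, and use the coefficient bound in \eqref{eq:bspline}. This gives $\|s^{(q)}\|_{L^2(I)}\le(C_0\Lambda)^q\|s\|_{L^2(3I)}$ with an absolute $C_0\ge1$.

Rescale $I$ to $(-1,1)$. Let $f$ be the rescaled spline and $f_m$ its coefficients in the orthonormal Legendre basis. Recall that
\[
\int_{-1}^1(1-x^2)^j|f^{(j)}|^2=\sum_{m\ge j}\frac{(m+j)!}{(m-j)!}f_m^2\qquad(j\le q).
\]
Put $M=2C_0\Lambda l\ge2q$. For $m>M$ we have $m^2\le M^2(m/M)^{2q}$ and $(m/2)^{2q}\le(m+q)!/(m-q)!$. Splitting the sum for $j=1$ at $M$ yields
\[
\int_{-1}^1(1-x^2)|f'|^2\le2M^2\Big(\int_{-1}^1f^2+(2/M)^{2q}\int_{-1}^1|f^{(q)}|^2\Big)\lesssim M^2\int_{-3}^3f^2.
\]
So $\|s'\|_{L^2(I/2)}\lesssim\Lambda\|s\|_{L^2(3I)}$. Cover $(0,1)$ by the middle halves of intervals $I$ whose lengths are comparable to their distances from $\{0,1\}$ and whose triples have bounded overlap. On each of them $\delta\lesssim\Lambda^{-1}$, and summation ends the proof.
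\end{proof}

The next lemma says that the large part of the derivative stays inside the spline space.

\begin{lemma}\label{lem:key}
For $q\ge1$ and $v\in S_q$, we have $\dist(v',S_q)\lesssim n\|v\|$.
\end{lemma}

\begin{proof}
Rescale to $(0,n)$ with integer knots, extend $v$ by zero, and put $r=q+1\ge2$. In this proof norms are taken on $\R$. We must approximate $v'$ on $(0,n)$ with an error $\lesssim\|v\|$. Define
\[
m(x)=\int_{[0,2\pi]}e^{i\xi x}d\mu(\xi),\qquad d\mu=\delta_0-\frac{1+e^{-in\xi}}{2\pi}\,d\xi .
\]
The measure $\mu$ has total variation at most $3$. We have $m(0)=m(n)=0$ and $m(j)=1$ at the other integers. We shall find $e\in L^2(\R)$ such that
\begin{equation}\label{eq:ode}
(1-e^{2\pi ix})\,e^{(r)}=m\,v^{(r)}\quad\text{as distributions on }\R,\qquad\|e\|\lesssim\|v\|.
\end{equation}

This suffices. On $(0,n)$, $v^{(r)}$ is a combination of Dirac masses $\delta_j$ at the interior knots, so $mv^{(r)}=v^{(r)}$ there. Since $(1-e^{2\pi ix})\delta_j'=2\pi i\,\delta_j$, we get $(1-e^{2\pi ix})(v'-2\pi i\,e)^{(r)}=0$ on $(0,n)$. The zeros of the factor are simple, so $(v'-2\pi i\,e)^{(r)}$ is again a combination of the $\delta_j$. The real part of $v'-2\pi i\,e$ is then the required spline.

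{\em Step 1: the right-hand side.} Put $F(\theta)=\int(\theta-\xi)^r\,\widehat v(\theta-\xi)\,d\mu(\xi)$. The equation in \eqref{eq:ode} reads
\begin{equation}\label{eq:difference}
\theta^r\,\widehat e(\theta)-(\theta-2\pi)^r\,\widehat e(\theta-2\pi)=F(\theta).
\end{equation}
Let $\theta_*=\theta$ if $\theta>\pi$, and $\theta_*=\theta-2\pi$ otherwise. Set $G(\theta)=F(\theta)/\theta_*^r$. For $y\in[\theta-2\pi,\theta]$ we have $|y|\le|\theta_*|$ and
\[
\big|y^r/\theta_*^{r-1}-y\big|\le|y|\,(r-1)\,|y/\theta_*-1|\le2\pi r .
\]
By Young's inequality, $\|G\|\lesssim\|v\|$. Moreover, $\theta_*G$ differs by $\lesssim r\|v\|$ in $L^2$ from the Fourier transform of $-i\,mv'$. The zeros of $m$ remove the Dirac masses of $v'$ at $0$ and $n$. Since $m$ is bounded and Lipschitz with absolute constants, $|m(x)|\lesssim\min(1,x,n-x)$ on $(0,n)$. Lemma \ref{lem:bernstein} then gives $\|mv'\|\lesssim q\|v\|$. Altogether,
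\begin{equation}\label{eq:G}
\big\|(1+|\theta_*|/r)\,G\big\|\lesssim\|v\|.
\end{equation}

{\em Step 2: the solution.} Set $\widehat e=0$ on $(-\pi,\pi]$ and solve \eqref{eq:difference} outward in both directions. Fix a sign and $\rho_1\in(\pi,3\pi)$, and let $\rho_l=\rho_1+2\pi(l-1)$. Put $y_l=|\widehat e(\pm\rho_l)|$, and let $G_l$ be the value of $|G|$ at the point with $\theta_*=\pm\rho_l$. Then
\[
y_1=G_1,\qquad y_l\le a_ly_{l-1}+G_l,\qquad a_l=(\rho_{l-1}/\rho_l)^r\quad(l\ge2).
\]
Let $c_l=1+\rho_l/r$. Bernoulli's inequality gives $(\rho_l/\rho_{l-1})^{r-1}\ge1+r/\rho_{l-1}$, that is, $(\rho_{l-1}/\rho_l)^{r-1}\le1-1/c_{l-1}$. Since $c_l/c_{l-1}\le\rho_l/\rho_{l-1}$, it follows that
\[
c_la_l\le c_{l-1}-1,\qquad(1-a_l)^{-1}\le c_l .
\]
By convexity, $y_l^2\le a_ly_{l-1}^2+(1-a_l)^{-1}G_l^2$. Hence $c_ly_l^2\le(c_{l-1}-1)y_{l-1}^2+c_l^2G_l^2$, and summation gives $\sum y_l^2\le\sum c_l^2G_l^2$. Integrating over $\rho_1$ for both signs and using \eqref{eq:G} proves \eqref{eq:ode}.
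\end{proof}

\begin{corollary}\label{cor:A}
Let $\beta(x)=2x-1$ and define $\Ac:W\to W$ by $\Ac w=\Pi_{p-1}(\beta w')+w$. For all $w\in W$:
\begin{itemize}
\item[(i)] $(\Ac w,w)\ge0$;
\item[(ii)] $\|w'\|\lesssim\|\Ac w\|+\eta^{-1}\|w\|$;
\item[(iii)] $\Ac w$ has an antiderivative of norm $\lesssim\|w\|$.
\end{itemize}
\end{corollary}

\begin{proof}
Integration by parts gives $(\Ac w,w)=\frac12(w(0)^2+w(1)^2)$, which is (i). We claim that $r=\beta w'-\Pi_{p-1}(\beta w')$ satisfies $\|r\|\lesssim\eta^{-1}\|w\|$.

For $y\in U$, the function $g=\beta y'-2py$ is $C^{p-2}$ and its terms of degree $p$ cancel, so $g\in W$. Also $g'-\beta y''=(2-2p)y'\in W$. Lemma \ref{lem:key} gives
\[
\dist(\beta y'',W)=\dist(g',W)\lesssim n(\|y'\|+p\|y\|).
\]
Let $s=\mathcal Iw$ and $\sigma=Js_\eta$. By \eqref{eq:trunc} and Lemma \ref{lem:jackson}, $\|s-\sigma\|+\eta\|\sigma'\|+\eta^2\|\sigma''\|\lesssim\eta\|w\|$. Taking $y=s-\sigma$ and using $p\eta\le1$ proves the claim.

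The claim bounds $\|\beta w'\|$ by the right-hand side of (ii). Lemma \ref{lem:bernstein} gives $\|w'\|_{L^2(1/4,3/4)}\lesssim\eta^{-1}\|w\|$, so (ii) follows. For (iii), take the antiderivative $\beta w-\mathcal Iw-\mathcal Ir$ and apply Lemma \ref{lem:jackson}(i) to $r$.
\end{proof}

\subsection{The Upwind Projector}\label{sub:upwind}

Let $U_\#=\{v\in U:v(0)=v(1)\}$. For $0<\varepsilon\le1$ define
\[
b(r,v)=(r,v-\eta v')+\varepsilon^2\eta^2(r',v').
\]
If $r(0)=r(1)$, then $b(r,r)=\|r\|^2+\varepsilon^2\eta^2\|r'\|^2$. Hence each $f\in H^1$ has a unique $\Up f\in U$ such that $r=f-\Up f$ satisfies
\begin{equation}\label{eq:upwind}
r(0)=r(1),\qquad b(r,v)=0\quad\forall v\in U_\#.
\end{equation}
The term $-\eta v'$ breaks the reflection symmetry used in Theorem \ref{th:centered}.

\begin{proposition}\label{prop:upwind}
There is an absolute $\varepsilon\in(0,1]$ such that
\[
\|\Up w\|\approx\|w\|,\qquad\|(\Up w)'\|\lesssim\|w'\|\qquad\forall w\in W.
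\]
\end{proposition}

\begin{proof}
Until the last line, constants are independent of $\varepsilon$. Put $r=w-\Up w$ and $e=\mathcal I(w'-\Pi_{p-1}w')$. Then $w-e\in U$. By Lemma \ref{lem:jackson}, $e\in H^1_0$ and $\|e\|\lesssim\eta\|e'\|$. Thus $r-e\in U_\#$, and
\[
b(r,r)=b(r,e)\lesssim(\|r\|+\varepsilon\eta\|r'\|)\,\eta\|e'\|.
\]
Since $\|e'\|=\dist(w',W)$, Lemma \ref{lem:key} yields
\begin{equation}\label{eq:r}
\|r\|+\varepsilon\eta\|r'\|\lesssim\min(\|w\|,\eta\|w'\|).
\end{equation}
This gives $\|\Up w\|\lesssim\|w\|$ and $\|(\Up w)'\|\lesssim\varepsilon^{-1}\|w'\|$.

For $v\in U_\#$ we have $v'\in W$ and $(\Pi_{p-1}v,v')=(v,v')=0$. By Lemma \ref{lem:jackson}(i),
\[
\|\Pi_{p-1}(v-\eta v')\|^2=\|\Pi_{p-1}v\|^2+\eta^2\|v'\|^2\gtrsim\|v\|^2+\eta^2\|v'\|^2.
\]
As $\dim U_\#=\dim W$, there is $v\in U_\#$ with $\Pi_{p-1}(v-\eta v')=w$, and $\|v\|+\eta\|v'\|\lesssim\|w\|$. By \eqref{eq:upwind} and \eqref{eq:r},
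\[
\|w\|^2=(\Up w,v-\eta v')-\varepsilon^2\eta^2(r',v')\le C\|\Up w\|\|w\|+C\varepsilon\|w\|^2
\]
with an absolute $C\ge1$. Take $\varepsilon=1/(2C)$.
\end{proof}

We fix this $\varepsilon$. With $\Pi$ the $L^2$ projection onto $U+W$, we define the {\em upwind projectors}
\begin{equation}\label{eq:Q}
\mathcal Qf=\operatorname*{argmin}_{w\in W}\|\Up(\Pi f-w)\|,\qquad\mathcal Pf=f(0)+\mathcal I\mathcal Qf'.
\end{equation}
Since $\Up$ is injective on $W$, $\mathcal Q$ is a linear projector of $L^2$ onto $W$. It preserves integrals: both $\Pi$ and $\Up$ do, and the least-squares residual is orthogonal to $\Up1=1$. So $\mathcal P$ is a projector of $H^1$ onto $U$ that preserves both boundary values, and $\mathcal Qf=(\mathcal P\mathcal If)'$. For $T=\mathcal Q|_U$, the map $\Up T$ is the orthogonal projection of $U$ onto $\Up W$. Proposition \ref{prop:upwind} therefore gives
\begin{equation}\label{eq:T}
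\|Ts\|\lesssim\|s\|\quad(s\in U),\qquad T\Up w=w\quad(w\in W).
\end{equation}

\begin{remark}
Like Greville interpolation, this projector is not local. To compute $Ts$, one minimizes $\|s-\sigma\|^2$ over $(\sigma,w)\in U\times W$, subject to \eqref{eq:upwind} with $r=w-\sigma$. The optimality system is univariate and cyclically banded, with bandwidth $O(p)$. After one factorization, $T_k$ and its transpose cost $O(p)$ operations per unknown.
\end{remark}

\subsection{Discrete Decompositions}

Let $(e_i)$ be an $L^2$-orthonormal basis of $\U$ such that
\[
(e_i'',v'')+(e_i',v')=\nu_i^4(e_i,v)\qquad\forall v\in\U .
\]
In the natural case we index from $0$, with $e_0=1$ and $\nu_0=0$. In the essential case we index from $1$. By Poincar\'e's inequality, $\nu_i\ge1$ for $i\ge1$. The next result allows this basis to play the role of a Fourier basis.

\begin{proposition}\label{prop:interp}
For $s=\sum c_ie_i\in\U$, we have $\|s'\|^2\approx\sum\nu_i^2c_i^2$.
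\end{proposition}

\begin{proof}
On the span of the $e_i$ with $i\ge1$, we have $\|s\|^2=\sum c_i^2$ and $\|s\|_{H^2}^2\lesssim\sum\nu_i^4c_i^2$. Interpolation between $L^2$ and $H^2$ gives $\|s'\|^2\lesssim\sum\nu_i^2c_i^2$.

For the converse, set $K_Y(t)=\min_{\sigma\in Y}(\|s-\sigma\|+t^2\|\sigma'\|_1)$ for $Y\in\{U,U_0\}$. Then $K_\U(t)^2\approx\sum\min(1,t^4\nu_i^4)c_i^2$, so we must prove
\begin{equation}\label{eq:K}
\int_0^\infty K_\U(t)^2\,\frac{dt}{t^3}\lesssim\|s'\|^2.
\end{equation}

{\em Step 1: $t\ge\eta$.} Take $\sigma=Js_t$, using the sine series if $\U=U_0$. Lemma \ref{lem:jackson} gives $K_\U(t)\lesssim\|s-s_t\|+t^2\|s_t''\|$. By \eqref{eq:trunc}, this part of the integral is $\lesssim\|s'\|^2$.

{\em Step 2: $t\le\eta$ and $Y=U$.} Let $w=s'$. By Corollary \ref{cor:A}(i), $R_t=(1+t\Ac)^{-1}$ is a contraction on $W$. Put $z_t=t\Ac R_t^2w$. Since $R_tw=R_t^2w+z_t$,
\[
-\frac t2\frac d{dt}\|R_tw\|^2=(z_t,R_tw)\ge\|z_t\|^2,\qquad\text{so}\qquad\int_0^\infty\|z_t\|^2\frac{dt}t\le\frac12\|w\|^2 .
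\]
Let $g=(3-2R_t)R_t^2w$. Using $t\Ac R_t=1-R_t$, one checks that
\[
w-g=t\Ac(1+2R_t)z_t,\qquad t\Ac g=(3-2R_t)z_t .
\]
By the first identity and Corollary \ref{cor:A}(iii), $g$ has an antiderivative $\sigma\in U$ with $\|s-\sigma\|\lesssim t\|z_t\|$. By the second identity and Corollary \ref{cor:A}(ii), $\|g\|_1\lesssim t^{-1}\|z_t\|+\eta^{-1}\|w\|$. Thus $K_U(t)\lesssim t\|z_t\|+t^2\eta^{-1}\|w\|$, and $\int_0^\eta K_U(t)^2t^{-3}dt\lesssim\|w\|^2$. This settles the natural case.

{\em Step 3: $t\le\eta$ and $Y=U_0$.} Let $s\in U_0$ and $t_j=2^{-j}\eta$, $j\ge0$. Each $K_Y$ is nondecreasing and satisfies $K_Y(2t)\le4K_Y(t)$. The integral over $(0,\eta)$ is therefore comparable to $\sum_jt_j^{-2}K_Y(t_j)^2$. Let $\sigma_j\in U$ attain $K_j=K_U(t_j)$. By Step 2, $\sum t_j^{-2}K_j^2\lesssim\|s'\|^2$, and in particular $\sigma_j\to s$. We correct the boundary values of $\sigma_j$.

Write $[y]_j=\|y\|+t_j^2\|y''\|$, which is comparable to $\|y\|+t_j^2\|y'\|_1$. The differences $y_i=\sigma_{i+1}-\sigma_i$ satisfy $[y_i]_i\lesssim K_i$. For $i\ge j$ the function $x\mapsto y_i(2^{j-i}x)$ lies in $U$, because its knots are mesh points. Its $[\cdot]_j$-norm is at most $2^{(i-j)/2}[y_i]_i$. Define
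\[
\zeta_j(x)=\sum_{i\ge j}y_i(2^{j-i}x)\in U .
\]
Then $\zeta_j(0)=s(0)-\sigma_j(0)=-\sigma_j(0)$, and
\[
t_j^{-1}[\zeta_j]_j\lesssim\sum_{i\ge j}2^{-(i-j)/2}\,t_i^{-1}K_i .
\]
So the series converges, and Young's inequality gives $\sum_jt_j^{-2}[\zeta_j]_j^2\lesssim\|s'\|^2$.

Let $\chi=Jf$ with $f(x)=(1-(1-x)/\eta)_+^2$. Then $\chi(0)=0$, $\chi(1)=1$ and $[\chi]_j\lesssim\eta^{1/2}$. By Lemma \ref{lem:bernstein},
\[
\zeta_j(\tfrac12)^2\lesssim\|\zeta_j\|^2+\|\zeta_j\|\,\|\zeta_j'\|_{L^2(1/4,3/4)}\lesssim\eta^{-1}\|\zeta_j\|^2 .
\]
Hence $\zeta_j^0(x)=\zeta_j(x/2)-\zeta_j(\frac12)\chi(x)$ lies in $U$, has the boundary values $-\sigma_j(0)$ and $0$, and satisfies $[\zeta_j^0]_j\lesssim[\zeta_j]_j$. The mirrored construction gives $\zeta_j^1$ with boundary values $0$ and $-\sigma_j(1)$. Now $\sigma_j+\zeta_j^0+\zeta_j^1\in U_0$, so
\[
K_{U_0}(t_j)\lesssim K_j+[\zeta_j^0]_j+[\zeta_j^1]_j .
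\]
Squaring and summing with the weights $t_j^{-2}$ proves \eqref{eq:K}.
\end{proof}

\begin{theorem}[Hiptmair--Xu decomposition without remainder]\label{th:decomp}
Let $p\ge3$, $n\ge1$ and $1\le k\le d-1$, and let $T$ be given by \eqref{eq:Q}. For both boundary conditions, every $u\in V^k$ can be written as
\[
u=T_k\varphi+\D\phi,\qquad\varphi\in X^k,\quad\phi\in V^{k-1},
\]
with
\[
\|\varphi\|_1\lesssim\|\D u\|,\qquad\|\varphi\|+\|\D\phi\|\lesssim\|u\| .
\]
\end{theorem}

\begin{proof}
Put $w_i=e_i'/\nu_i$ for $i\ge1$. In the essential case add $w_0=1$, which is orthogonal to the other $w_i$, and set $\nu_0=0$. Then $(w_i)$ is a basis of $W$. By Proposition \ref{prop:interp} and the definition of the $e_i$, both families $f_i=e_i$ and $f_i=w_i$ satisfy
\begin{equation}\label{eq:riesz}
\Big\|\sum c_if_i\Big\|^2\approx\sum c_i^2,\qquad\Big\|\sum c_if_i'\Big\|^2\lesssim\sum\nu_i^2c_i^2 .
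\end{equation}

Expand the component $u_I$ in the tensor products that have the factor $w_{\alpha_i}$ for $i\in I$ and $e_{\alpha_i}$ for $i\notin I$. For each multi-index $\alpha$, collect the coefficients in $u_\alpha=\sum_Iu_{\alpha,I}\,dx_I\in\Lambda^k\R^d$. A direction with $\alpha_i=0$ never belongs to $I$ in the natural case, and always does in the essential case. There is no other restriction on $I$. Let $\nu_\alpha=\sum_i\nu_{\alpha_i}dx_i$. Tensorizing \eqref{eq:riesz}, we obtain for forms of every degree
\[
(\D u)_\alpha=\nu_\alpha\wedge u_\alpha,\qquad\|u\|^2\approx\sum_\alpha|u_\alpha|^2,\qquad\|u\|_1^2\lesssim\sum_\alpha(1+|\nu_\alpha|^2)|u_\alpha|^2 .
\]

Since $1\le k\le d-1$, the index $\alpha=0$ does not occur in $V^k$, so $|\nu_\alpha|\ge1$. Let $\iota_\alpha$ be the contraction with $\nu_\alpha$, and define
\[
\phi_\alpha=|\nu_\alpha|^{-2}\iota_\alpha u_\alpha,\qquad y_\alpha=|\nu_\alpha|^{-2}\iota_\alpha(\nu_\alpha\wedge u_\alpha).
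\]
These operations add or remove only directions with $\alpha_i\ne0$, so they define $\phi\in V^{k-1}$ and $y\in V^k$. The identity $\iota_\alpha(\nu_\alpha\wedge u_\alpha)+\nu_\alpha\wedge\iota_\alpha u_\alpha=|\nu_\alpha|^2u_\alpha$ gives $u=y+\D\phi$. Moreover, $|y_\alpha|\le|u_\alpha|$ and $|\nu_\alpha||y_\alpha|\le|(\D u)_\alpha|$. Hence $\|y\|+\|\D\phi\|\lesssim\|u\|$ and $\|y\|_1\lesssim\|\D u\|$.

Finally, let $\varphi\in X^k$ be obtained by applying $\Up$ to $y_I$ in each direction $i\in I$. By \eqref{eq:T}, $T_k\varphi=y$. Tensorizing Proposition \ref{prop:upwind} gives $\|\varphi\|\lesssim\|y\|$ and $\|\varphi\|_1\lesssim\|y\|_1$.
\end{proof}

\subsection{Condition Number of the Preconditioners}

\begin{theorem}\label{th:robust}
Let $p\ge3$, $n\ge1$ and $\tau>0$, with natural or essential boundary conditions. Define $\bm B$ by \eqref{eq:B1} or \eqref{eq:B2}, with the auxiliary spaces $X^k$ and the upwind projector \eqref{eq:Q}. Let each of $\bm R$ and $\bm R'$ be zero, symmetric Gauss--Seidel, or Jacobi with damping at most $(3(p+1)^d)^{-1}$. Then
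\[
\kappa(\bm B\bm A)\lesssim1 .
\]
With undamped Jacobi smoothers, $\kappa(\bm B\bm A)\lesssim p^d$.
\end{theorem}

\begin{proof}
We check the hypotheses of Theorem \ref{th:asp}. The operator $\D$ differentiates the component $I$ only in directions outside $I$, where $T_k$ acts as the identity. So \eqref{eq:T} gives $\|T_k\varphi\|\lesssim\|\varphi\|$ and $\|\D T_k\varphi\|\lesssim\|\varphi\|_1$. Together with $a(\D\phi,\D\phi)=\tau\|\D\phi\|^2$, this shows that $\beta_i\lesssim1$ for all terms other than the smoothers.

For Gauss--Seidel, \eqref{eq:gs} applied to $\bm A$ and $\bm A'$ gives $\beta_i\le1$. At most $3(p+1)^d$ basis functions are active on a cell, so $\bm A$ and $\bm A'$ are bounded by $3(p+1)^d$ times their diagonals. For Jacobi with damping $\omega$, this gives $\beta_i\le3\omega(p+1)^d$.

In the stable splitting we take the smoother components to be zero. Theorem \ref{th:decomp} gives $u=T_k\varphi+\D\phi$ with
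\[
\|\varphi\|_1^2+\tau\|\varphi\|^2+\tau\|\D\phi\|^2\lesssim a(u,u).
\]
For $k=1$ this is the required splitting. For $k=2$, apply Theorem \ref{th:decomp} again, to $\phi\in V^1$. It gives $\widetilde\varphi\in X^1$ with $\D\phi=\D T_1\widetilde\varphi$ and $\tau\|\widetilde\varphi\|_1^2\lesssim\tau\|\D\phi\|^2$. In both cases $\gamma\lesssim1$.
\end{proof}

\section{Conclusions}\label{sec:concl}

With point smoothers, the mesh-independent bounds of \cite{EJR} cannot be made even polynomial in $p$ while the projector is centered. In three dimensions with essential boundary conditions and the auxiliary space $X_0$, no tensor-product projector helps. With the upwind projector and the spaces $X^k$, the same preconditioning formulas are uniform in the degree, the mesh size and $\tau$, and the smoother can be omitted.

Several questions remain. We have not shown that the exponential rates in Theorems \ref{th:centered} and \ref{th:essential} are optimal, nor determined the best growth attainable in two dimensions with $X_0$. We have not computed the constants, including $\varepsilon$, and the new projector has not been tested numerically. Finally, Lemma \ref{lem:key} and Proposition \ref{prop:interp} use the uniform knots, so nonuniform meshes need a different argument.

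\end{document}
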